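\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\range}{range}

\title{A Null Space Proof of the Error Formula\\ for Distributed Sketched Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bartan and Pilanci that averaging $q$ Gaussian sketched least squares solutions, with $d$ variables and sketch size $m$, gives expected relative error $\frac1q\frac{d}{m-d-1}$. We pad the sketched matrix with Gaussian columns until it has a one-dimensional null space. By symmetry this null space is a uniformly random line, and its slope is distributed as the error of one sketch. The proof uses no Wishart matrix, no matrix inversion identity and no explicit formula for the least squares solution. The same idea gives the error formula for random orthonormal sketches.
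\end{abstract}

\section{Introduction}
We revisit the accuracy of parameter averaging in sketched linear regression. Each of $q$ workers receives an independent random compression of a tall least squares problem and solves it, and a master node averages the answers. For Gaussian sketches, the main theorem of Bartan and Pilanci \cite[Theorem 1]{BP20} gives the expected relative error of this average exactly. It equals $\frac1q\frac{d}{m-d-1}$ whatever the data.

The difficulty lies in the constant $d/(m-d-1)$, which is normally obtained from the mean of an inverse Wishart matrix. We obtain it from the fact that $m$ homogeneous Gaussian equations in $m+1$ unknowns single out a uniformly random line.

\subsection{Related Work and Main Contributions}
The proofs in \cite{BP20} and its expanded version \cite{BP22} quote the inverse Wishart mean. Epperly and Webber \cite{EW26} extend the single-sketch formula to complex and random orthonormal sketches, using expectation formulas for Wishart and matrix Beta distributions. Earlier, Ahfock, Astle and Richardson \cite{AAR} showed that a Gaussian sketched solution has a multivariate Student distribution, by mixing a normal law over an inverse Wishart covariance. For regression with Gaussian design, this distribution goes back at least to \cite{Ksh61}.

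The simplest complete earlier proof that we know combines \cite{BP20} with the classical derivation of the inverse Wishart mean, written out in \cite[Lemmas 2.3 and 3.5, Proposition 3.6]{SY25}. After reducing to a standard Gaussian matrix $G$, it
\begin{enumerate}
\item[(i)] solves the normal equations for the error;
\item[(ii)] computes the conditional covariance $(G^TG)^{-1}$ and passes to its trace;
\item[(iii)] writes a diagonal entry of $(G^TG)^{-1}$ as the reciprocal of a Schur complement;
\item[(iv)] rewrites that complement as the quadratic form of a projector, and deduces its chi-squared law.
\end{enumerate}
A scalar integral and an averaging step finish the proof. Some of these steps can be merged through partial regression \cite{FW33} or the negative second moment identity \cite[Lemma A.4]{TV10}. One must then prove an identity involving the distance from each column to the span of the others, and find the law of that distance.

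We keep the reduction, the scalar integral and the averaging step, all of which are standard. Our contribution is to replace (i)--(iv) by one comparison of two linear systems that have the same coefficient matrix and identically distributed right-hand sides. This costs an auxiliary Gaussian matrix and removes all the matrix calculations. It also gives the entire distribution of the error, where (i)--(iv) are aimed at its second moment. Section \ref{sec:other} shows that the same idea replaces the matrix Beta calculation for real orthonormal sketches.

Two ingredients of the comparison are classical. The solution of a \emph{square} Gaussian system is multivariate Cauchy as a consequence of rotation invariance; see Phillips \cite{Phi89} and Feinberg \cite{Fei04}. The coordinates we use are those of the canonical form of the linear model \cite[Chapter 7]{LR05}. The step we have not found in earlier work is the padding, which carries the symmetry argument from square systems to least squares. We claim novelty only for the proofs.

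\section{Preliminaries}
Let $A\in\R^{n\times d}$ have full column rank, let $b\in\R^n$, and let $x^*$ minimize $f(x)=\|Ax-b\|_2^2$. As in \cite{BP20}, the sketch size satisfies $m>d+1$, and $f(x^*)>0$ so that the relative error is defined. Algorithm \ref{alg} uses independent sketching matrices $S_1,\dots,S_q\in\R^{m\times n}$. Rescaling them does not change its output.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{The pair $(S_kA,S_kb)$ at worker $k$, for $k=1,\dots,q$.}
\textbf{Each worker $k$, in parallel:} find the minimizer $\hat x_k$ of $\|S_kAx-S_kb\|_2$.\;
\textbf{Master:} output the mean $\bar x$ of $\hat x_1,\dots,\hat x_q$.\;
\caption{Sketch, solve and average \cite{BP20}.}
\label{alg}
\end{algorithm}

Put $\sigma=\sqrt{f(x^*)}$ and $r=(b-Ax^*)/\sigma$, and let the columns of $U\in\R^{n\times d}$ be an orthonormal basis of $\range(A)$. The optimal residual is orthogonal to $\range(A)$, so $[U,r]$ has orthonormal columns. The affine change of variables $A(x-x^*)=\sigma Uy$ gives $Ax-b=\sigma(Uy-r)$, and hence $f(x)=\sigma^2(1+\|y\|_2^2)$. Therefore
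\begin{equation}\label{eq:reduce}
\frac{f(\bar x)-f(x^*)}{f(x^*)}=\Big\|\frac1q\sum_{k=1}^q\hat y_k\Big\|_2^2,
\qquad\text{where}\quad
\hat y_k=\arg\min_y\|S_kUy-S_kr\|_2 .
\end{equation}

A matrix or vector is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. Such a matrix has full rank almost surely, and multiplying it on either side by a fixed orthogonal matrix preserves its law. The uniform distribution is the only orthogonally invariant probability law on a sphere, and it is the law of a normalized standard Gaussian vector.

Complete proofs are in the appendix.

\section{Gaussian Sketch}
Here the entries of each $S_k$ are independent $\mathcal N(0,1/m)$ variables. We begin with the problem that one worker solves in \eqref{eq:reduce}.

\begin{lemma}\label{lem}
Let $[G,g]\in\R^{m\times(d+1)}$ be standard Gaussian, with last column $g$, and let $\hat y$ minimize $\|Gy-g\|_2$. Put $p=m-d+1$. Then $\hat y$ is distributed as $\xi/\|\eta\|_2$, where $(\xi,\eta)\in\R^d\times\R^p$ is standard Gaussian. In particular,
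\[
\E[\hat y]=0,\qquad \E\|\hat y\|_2^2=\frac{d}{m-d-1}.
\]
\end{lemma}

The idea is to compare the inconsistent system $Gy\approx g$ with the homogeneous system $Gz=Hw$, where $H$ has $p$ Gaussian columns. Least squares discards the $m-d$ equations orthogonal to the range of $G$. The homogeneous system spends exactly those equations on fixing the direction of $w$. The $d$ equations that remain have the same law in both problems.

Averaging independent copies of $\hat y$ gives the main theorem.

\begin{theorem}[Cost Approximation \cite{BP20}]\label{thm}
For Gaussian sketches, $A^TS_k^TS_kA\succ0$ for all $k$ almost surely, the workers in Algorithm \ref{alg} finish in time $O(md^2)$, and
\[
\frac{\E[f(\bar x)]-f(x^*)}{f(x^*)}=\frac1q\,\frac{d}{m-d-1}.
\]
Moreover, for every $\epsilon>0$,
\begin{equation}\label{eq:tail}
\mathbb P\left(\frac{f(\bar x)-f(x^*)}{f(x^*)}\le\frac\epsilon q\right)\ge 1-\frac1\epsilon\,\frac{d}{m-d-1}.
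\end{equation}
\end{theorem}

\begin{remark}
This contains the full statement of \cite[Theorem 1]{BP20}. There the expectation is conditioned on positive definiteness, which has probability one. The probability bound there has an extra factor $(1-e^{-c_1m})^q\in(0,1)$, so it follows from \eqref{eq:tail} whenever it is not vacuous. That factor is already absent from \cite[Theorem 2.2]{BP22}. As in the original bound, the time is that of the parallel solves. It excludes forming the sketches and the $O(qd)$ operations of the final average.
\end{remark}

\section{Other Sketching Matrices}\label{sec:other}
This section is not needed for Theorem \ref{thm}. A \emph{random orthonormal sketch} consists, up to scale, of $m$ rows of a uniformly random $n\times n$ orthogonal matrix. Its null space is uniformly distributed, so it too supplies a uniformly random line. This gives a short proof of the following formula, whose case $q=1$ is due to Epperly and Webber \cite[Theorem 2.1]{EW26}.

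\begin{theorem}\label{thm:haar}
For random orthonormal sketches with $d+1<m<n$,
\[
\frac{\E[f(\bar x)]-f(x^*)}{f(x^*)}=\frac1q\,\frac{n-m}{n-d}\,\frac{d}{m-d-1}.
\]
\end{theorem}

The proof accounts for each factor. Of the $n-d$ dimensions available to the residual, only $n-m$ produce any error. In a random direction among those, the error is again the slope of a uniformly random line in $\R^{m+1}$.

\section{Conclusion}
The normalized error of one Gaussian sketch is distributed as the slope of a uniformly random line in $\R^d\times\R^{m-d+1}$. This fact and one integration by parts give unbiasedness, the constant $d/(m-d-1)$, and the guarantee for the averaged solution.

\appendix
\section{Proofs}
\subsection{Gaussian Sketch}

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
Let $H\in\R^{m\times p}$ be standard Gaussian and independent of $[G,g]$. The system $Gz=Hw$ has $m$ equations in $d+p=m+1$ unknowns, so almost surely its solutions form a line. Choose one of the two unit solutions $(z,w)$ by a fair coin. The law of $[G,-H]$ is invariant under orthogonal maps of $\R^{m+1}$, so $(z,w)$ is uniform on the sphere. Hence $z/\|w\|_2$ is distributed as $\xi/\|\eta\|_2$.

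Now fix $G$, of rank $d$, and use orthonormal coordinates on $\R^m$ whose first $d$ axes span its range:
\[
G=\begin{bmatrix}G_1\\0\end{bmatrix},\qquad
g=\begin{bmatrix}g_1\\g_2\end{bmatrix},\qquad
H=\begin{bmatrix}H_1\\H_2\end{bmatrix}.
\]
Here $G_1$ is invertible, and $g$ and $H$ are still standard Gaussian. With $v=w/\|w\|_2$, the two problems read
\[
G_1\hat y=g_1
\qquad\text{and}\qquad
G_1\frac{z}{\|w\|_2}=H_1v,\quad H_2v=0.
\]
The matrix $H_2$ has size $(p-1)\times p$, and $v$ is a fair choice between its two unit null vectors. So $v$ is independent of $H_1$, and $H_1v$ is standard Gaussian, as is $g_1$. Thus $\hat y$ and $z/\|w\|_2$ have the same law for each fixed $G$, and therefore also unconditionally.

Finally, since $p>2$, polar coordinates and one integration by parts give
\begin{equation}\label{eq:moment}
\E\frac{\|\xi\|_2^2}{\|\eta\|_2^2}
=d\,\frac{\int_0^\infty t^{p-3}e^{-t^2/2}\,dt}{\int_0^\infty t^{p-1}e^{-t^2/2}\,dt}
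=\frac{d}{p-2}=\frac{d}{m-d-1}.
\end{equation}
The mean of $\xi/\|\eta\|_2$ therefore exists, and it is zero by the symmetry $\xi\mapsto-\xi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Since $[U,r]$ has orthonormal columns, the matrices $\sqrt m\,S_k[U,r]$ are independent and standard Gaussian. In particular, each $S_kA$ has rank $d$ almost surely. So $A^TS_k^TS_kA\succ0$, and a QR factorization finds $\hat x_k$ in $O(md^2)$ operations \cite[Chapter 5]{GVL}. The vectors $\hat y_k$ are independent, and they are centered by Lemma \ref{lem}. Hence \eqref{eq:reduce} has expectation
\[
\frac1{q^2}\sum_{k=1}^q\E\|\hat y_k\|_2^2=\frac1q\,\frac{d}{m-d-1}.
\]
Markov's inequality, applied to the nonnegative variable \eqref{eq:reduce}, gives \eqref{eq:tail}.
\end{proof}

\subsection{Other Sketching Matrices}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:haar}}]
Let $S$ be one sketch, scaled to have orthonormal rows. Its null space $N$ is a uniformly random subspace of dimension $n-m$, and almost surely $N\cap\range(A)=\{0\}$. So the orthogonal projection $L$ of $N$ onto $W=\range(A)^\perp$ also has dimension $n-m$. Define the linear map
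\[
T:W\to\R^d,\qquad Tv=\arg\min_y\|SUy-Sv\|_2 .
\]
The worker's error in \eqref{eq:reduce} is $Tr$. Composing $T$ with an orthogonal map of $W$ preserves its law. Thus $Tr$ is symmetric about zero, and $\E\|Tr\|_2^2=\E\|T\|_F^2/(n-d)$.

If $v\in W$ is orthogonal to $L$, then it is orthogonal to $N$, so $S^TSv=v$. This gives $(SU)^TSv=U^Tv=0$, and hence $Tv=0$. If instead $v\in L$, then $v-Uy\in N$ for some $y$. This $y$ has zero sketched residual, so $v-UTv\in N$.

Choose a uniformly random subspace $F\subseteq W$ of dimension $p=m-d+1$, independently of $S$. Since $\dim L+\dim F=\dim W+1$, the intersection $L\cap F$ is almost surely a line. Let $v$ be a unit vector on it. We evaluate $\E\|Tv\|_2^2$ in two ways.

Given $S$, the line $L\cap F$ is uniform in $L$. As $T$ vanishes on the orthogonal complement of $L$ in $W$, we get $\E\|Tv\|_2^2=\E\|T\|_F^2/(n-m)$.

Given $F$, the intersection $N\cap(\range(A)\oplus F)$ is a uniform line in the $(m+1)$-dimensional space $\range(A)\oplus F$. It is spanned by $v-UTv$, whose components in the two summands have lengths $\|Tv\|_2$ and $1$. So $\|Tv\|_2$ is distributed as $\|\xi\|_2/\|\eta\|_2$, and \eqref{eq:moment} gives $\E\|Tv\|_2^2=d/(m-d-1)$.

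It follows that $\E\|Tr\|_2^2=\frac{n-m}{n-d}\frac{d}{m-d-1}$, and $\E[Tr]=0$ by symmetry. Averaging $q$ independent copies in \eqref{eq:reduce} divides this second moment by $q$.
\end{proof}

\end{document}
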